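# Stochastic Control Barrier Functions for Safe Sets with Corners and Sharp Worst-case Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic zeroing control barrier function $h$ with gain $b$ bounds the risk of reaching the boundary of a safe set by $e^{-bh(x_0)}$, provided that $h$ is $C^2$. If the safe set is cut out by $N$ constraints and the input is bounded, imposing all $N$ barrier inequalities at once can divide the gain by $N$. We extend the bound to a minimum $h$ of $N$ functions of class $C^2$ and keep the full gain at leading order.

We assume that each convex combination of the functions satisfies the barrier inequality with gain $b$ for an input of its own, and that a common input achieves some smaller gain $b_0>0$. A single affine condition on the input is then feasible, and it bounds the risk by $\exp\{-(\sqrt{ba}-\sqrt{(b/b_0-1)\log N})^2\}$ when $a=h(x_0)$ exceeds an explicit threshold. With bounded noise and a positive drift margin, only the constraints in an explicit band around the minimum need to be checked.

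Next, we replace the common gain by a comparison with a Gaussian vector whose expected maximum is $\omega$. Over the resulting class of systems, the worst-case optimal risk is $\exp\{-ba+b\omega\sqrt{2a}+O(a^{1/6})\}$. Finally, for bounded safe sets, compact input sets and a strict inward-pointing condition, we prove that the condition on convex combinations is necessary and sufficient for the gain $b$ to hold at every level in the small-noise limit.

## 1 Introduction

A machine usually has several ways of becoming unsafe, and the same limited actuators must guard against all of them. A control barrier function (CBF) turns a safety requirement into an inequality that is affine in the input [2]. Under Brownian disturbances a bounded input generally cannot guarantee safety, so the inequality should come with a bound on the probability of failure.

Supermartingale bounds of this kind are developed by Prajna et al. [3], Santoyo et al. [4] and Wang et al. [5]. Clark [6] and So et al. [7] study safety with probability one. Nishimura and Hoshino [1] introduce a stochastic zeroing CBF (ZCBF), whose inequality contains the diffusion coefficient, and obtain the risk bound $e^{-bh(x_0)}$. The gain $b$ measures how much input is available against the noise. More recently, Xue [8, 9] has proved converse barrier theorems for a given uniformly elliptic diffusion in a domain with smooth boundary. Those theorems concern verification and do not address the choice of an input.

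Several constraints lead to the nonsmooth function $h=\min_ih_i$. For deterministic systems it is treated by nonsmooth analysis [10] or by a log-sum-exp approximation [11]. Nonsmooth barriers for stochastic systems are studied in [12, 13]. The direct way to obtain an exponential risk bound is to impose the inequality of [1] on every $h_i$ and add the risks. The constraints then share the input, and the exponent can shrink by a factor of $N$.

Results outside the CBF literature suggest that this loss is avoidable. McKean and Shepp [14] solve the problem of two Brownian motions that share one drift. Stolyar [15] and Venkataramanan and Lin [16] obtain optimal overflow exponents for queues that share a server. Dupuis and McEneaney [17] relate small-noise escape problems to differential games. These are the closest precedents known to us. They concern a particular model or the leading exponential order.

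In this paper, we extend the probability theorem of [1] to $h=\min_ih_i$ and determine what the corners cost. There are four contributions.

1. We require the barrier inequality for each convex combination of the $h_i$ separately, together with a common input of arbitrarily small positive gain. This yields a non-asymptotic risk bound for nonlinear systems (Theorem 1). It contains the theorem of [1] and the union bound, and it can improve the exponent of the latter by a factor tending to $N$.
2. Under a Gaussian comparison condition on all the constraints, we obtain a bound that involves a Gaussian width in place of $N$ (Theorem 2). The controller has one scalar internal state.
3. We construct a system for which no adapted input does essentially better (Theorem 3). In the worst case, the second-order constant of Theorem 2 is exact for every $N\ge2$, and that of Theorem 1 is exact as $N\to\infty$.
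4. For bounded safe sets with compact input sets and a strict inward-pointing condition, we show that the condition on convex combinations characterizes the best uniform small-noise gain (Theorem 4).

Some of our tools are borrowed. The final martingale step of Theorem 1 is that of [1]. Balancing the bias of a soft minimum against its curvature is standard in prediction with expert advice [18], where Gaussian smoothing and heat potentials are also used [19, 20]. The same balance gives the square-root rate of vanishing viscosity [21]. To our knowledge, the risk bounds and the matching lower bound are new.

Section 2 fixes the notation, and Section 3 shows the difficulty in a simple system. Section 4 states the results, Section 5 applies them, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminary

### 2.1 Notations

For a function $y$ and a matrix field $F$, we write $L_Fy=(\partial y/\partial x)F$. We put $z_+=\max(z,0)$. The set of probability vectors in $\mathbb R^N$ is $\Delta$, and $\bar\Phi$ is the upper tail of the standard normal distribution. We use the $C^2$ function $\psi(z)=\sinh z_+-z_+$, which satisfies

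$$0\le\psi\le\psi',\qquad 0\le\psi''\le\psi'+1. \tag{1}$$

Filtrations satisfy the usual conditions. Let $M$ be a continuous local martingale with $M_0=0$. The maximal inequality for the exponential supermartingale gives, for $\beta>0$ and $z\in\mathbb R$,

$$\mathbb P\left[\exists t:\ M_t+\tfrac\beta2\langle M\rangle_t\le-z\right]\le e^{-\beta z}. \tag{2}$$

### 2.2 Target system and related functions

We consider

$$dX_t=\{f(X_t)+g(X_t)u_t\}\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n. \tag{3}$$

Here $W$ is a $d$-dimensional standard Wiener process, $f,g,\sigma$ are locally Lipschitz, and the input set $U\subset\mathbb R^m$ is nonempty, closed and convex. An input is *admissible* if it is progressively measurable, $U$-valued and locally integrable in time. Our $u$ corresponds to the sum of the pre-input and the compensator in [1].

For a $C^2$ function $y$, let

$$L^D_uy=L_fy+(L_gy)u,\qquad \mathcal L_uy=L^D_uy+\tfrac12\operatorname{tr}[\sigma\sigma^T\nabla^2y],\qquad H_\sigma(y)=\tfrac12|L_\sigma y|^2 .$$

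The drift of $y(X_t)$ is $\mathcal L_uy$, and its quadratic variation grows at the rate $2H_\sigma(y)$.

## 3 Motivating Example

### 3.1 Safety-critical control with one constraint

The theorem of [1, Sec. 4.3] concerns a $C^2$ function $h$ and a feedback satisfying

$$\mathcal L_uh\ge bH_\sigma(h)\quad\text{on }\{h\le\mu\}. \tag{4}$$

It states that, from $0<h(x_0)\le\mu$, the state reaches $\{h=0\}$ before $\{h>\mu\}$ with probability at most $e^{-bh(x_0)}$.

Take $dX_t=u_t\,dt+c\,dW_t$ with $c>0$, $|u|\le U_M$ and $h(x)=x$. The largest feasible gain is $b=2U_M/c^2$. For $\mu=\infty$ the optimal input $u=U_M$ attains the bound, so the bound cannot be improved for one smooth constraint.

### 3.2 Trying to extend the design to several constraints

Now let $N$ copies share the actuator:

$$dX^i_t=u^i_t\,dt+c\,dW^i_t,\qquad \sum_{i=1}^N|u^i|\le U_M,\qquad h(x)=\min_ix_i . \tag{5}$$

Each function $x_i$ alone admits the gain $b=2U_M/c^2$. If (4) is imposed on all of them, the largest common gain is $b/N$, and the union bound is $Ne^{-bh(x_0)/N}$. This gain forces $u^i=U_M/N$, so the actual risk of the design is at least $e^{-bh(x_0)/N}$.

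One may instead give the whole input to the lowest coordinate. Then (4) holds with gain $b$ wherever $h$ is differentiable. However, $h(X_t)$ also loses local time whenever the lowest coordinate changes. For $N=2$ and $x_0=(a,a)$ this policy is optimal, and its risk is $(1+ba)e^{-ba}$ [14].

Thus the bound $e^{-bh}$ fails at corners, although the gain $b$ survives in this example. We next ask when it survives in general and how large the correction can be.

## 4 Main Claim

### 4.1 Definitions of a safe set and its risk

Let $h_1,\dots,h_N:\mathbb R^n\to\mathbb R$ be $C^2$. For $\mu\in(0,\infty]$, put

$$h=\min_ih_i,\qquad \chi=\{h>0\},\qquad K_\mu=\{0\le h\le\mu\}.$$

Throughout, we assume either that the safe set $\chi$ is bounded, or that $U$ is compact and $f,g,\sigma$ have linear growth. Solutions then do not explode inside $\chi$. Let

$$\tau_0=\inf\{t:h(X_t)\le0\},\qquad \tau_\mu=\inf\{t:h(X_t)>\mu\}.$$

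The *risk* is $\mathbb P_{x_0}[\tau_0<\tau_\mu]$, the quantity estimated in [1]. For $\mu=\infty$ it is the probability of ever leaving $\chi$.

For $r\in[0,\infty]$, the nearly active constraints and their weights are

$$I_r(x)=\{i:h_i(x)\le h(x)+r\},\qquad \Delta_r(x)=\{\lambda\in\Delta:\lambda_i=0\text{ for }i\notin I_r(x)\}.$$

We write $h_\lambda=\sum_i\lambda_ih_i$. The vector $\lambda$ is always held fixed when $h_\lambda$ is differentiated.

### 4.2 A composite stochastic ZCBF and safety-critical control design

**Definition 1 (Composite stochastic ZCBF).** Let $b\ge b_0>0$, $r\in(0,\infty]$ and $\delta\ge0$. We call $h$ a *composite stochastic ZCBF* if the following hold at every $x\in K_\mu$.

- **(B1)** For each $\lambda\in\Delta_r(x)$, some $u_1\in U$ satisfies $\mathcal L_{u_1}h_\lambda\ge bH_\sigma(h_\lambda)$.
- **(B2)** Some $u_0\in U$ satisfies $\mathcal L_{u_0}h_i\ge b_0H_\sigma(h_i)+\delta$ for all $i\in I_r(x)$.

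We put $\kappa=b/b_0$. We let $\bar H\in(0,\infty]$ be an upper bound of $H_\sigma(h_i)(x)$ over $x\in K_\mu$ and $i\in I_r(x)$.

**Remark 1.** For compact $U$, the minimax theorem shows that a common input with gain $b$ exists at $x$ exactly when

$$\max_{u\in U}\mathcal L_uh_\lambda\ge b\sum_i\lambda_iH_\sigma(h_i)\quad\text{for all }\lambda\in\Delta_r(x).$$

Condition (B1) has $bH_\sigma(h_\lambda)$ on the right instead. By convexity this is never larger, and in (5) it can be $N$ times smaller. The gap has no deterministic counterpart.

The design uses a smooth minimum that ignores distant constraints.

**Lemma 1.** Let $k>0$ and $r\in(0,\infty]$. Put $\eta=1/(\cosh kr-1)$, with $\eta=0$ if $r=\infty$. There is $w\in C^2(\mathbb R^N)$ with the following properties, where $I=\{i:y_i\le\min_jy_j+r\}$ and $\lambda=\nabla w(y)$:

- (a) $\min_iy_i-k^{-1}\log|I|\le w(y)\le\min_iy_i$;
- (b) $\lambda\in\Delta$, and $\lambda_i=0$ for $i\notin I$;
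- (c) $-v^T\nabla^2w(y)\,v\le k\sum_{i\in I}(\lambda_i+\eta)(v_i-\lambda\cdot v)^2$ for all $v\in\mathbb R^N$.

Our first main result is the following.

**Theorem 1.** Let $h$ be a composite stochastic ZCBF and let $0<k\le b_0$. If $r<\infty$, assume also that

$$\delta>0,\qquad\bar H<\infty,\qquad kr\ge\log\left(2+8Nb_0\bar H/\delta\right). \tag{6}$$

Put $\beta=b-(\kappa-1)k$ and $\tilde h=w(h_1,\dots,h_N)$.

(i) At every $x\in K_\mu$, some $u\in U$ satisfies the single affine inequality

$$\mathcal L_u\tilde h(x)\ge\beta H_\sigma(\tilde h)(x). \tag{7}$$

If $\delta>0$, it can be satisfied strictly.

(ii) Let an admissible input satisfy (7) whenever $t<\tau_0$ and $X_t\in K_\mu$. If $0<h(x_0)\le\mu$, then

$$\mathbb P_{x_0}[\tau_0<\tau_\mu]\le e^{-\beta\tilde h(x_0)}\le|I_r(x_0)|^{\beta/k}\,e^{-\beta h(x_0)}. \tag{8}$$

(iii) Suppose that $\mu$ and $\bar H$ are finite and that $\tilde\mu=\mu-k^{-1}\log N>0$. For an input as in (ii), $h(x_0)\ge\mu$ and $T>0$,

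$$\mathbb P_{x_0}[\tau_0\le T]\le\frac{\beta^2\bar H\,T}{\psi(\beta\tilde\mu)}. \tag{9}$$

For $k=b_0=b$ and $r=\infty$, the first bound in (8) is $\sum_ie^{-bh_i(x_0)}$. This is the union bound, and for $N=1$ it is the theorem of [1]. For small $k$, the gain $\beta$ is close to $b$ even if $b_0$ is much smaller.

Condition (7) can be used in a safety filter for any pre-input. It can also be met by a static feedback.

**Corollary 1.** In Theorem 1, if $\delta>0$, some $C^\infty$ feedback $\phi:\mathbb R^n\to U$ satisfies (7) on $K_\mu$. For any $\delta\ge0$, suppose that the inputs in (B1) and (B2) are given by locally Lipschitz maps $u_1:\mathbb R^n\times\Delta\to U$ and $u_0:\mathbb R^n\to U$. Then (7) is satisfied by the locally Lipschitz feedback

$$\phi(x)=\Big(1-\frac k{b_0}\Big)u_1(x,\lambda(x))+\frac k{b_0}u_0(x),\qquad\lambda(x)=\nabla w(h_1(x),\dots,h_N(x)). \tag{10}$$

Tuning $k$ gives a closed form.

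**Corollary 2.** Let $h$ be a composite stochastic ZCBF with $N\ge2$ and $\kappa>1$, and let $a=h(x_0)\in(0,\mu]$. Put

$$k_a=\min\left\{b_0,\ \sqrt{\frac{b\log N}{(\kappa-1)a}}\right\}.$$

Suppose that $r=\infty$ or that $k_a$ satisfies (6). Then, with $k=k_a$, the risk in (8) is at most $e^{-J_N(a)}$, where

$$J_N(a)=\begin{cases}\Big(\sqrt{ba}-\sqrt{(\kappa-1)\log N}\Big)^2,& b_0a\ge\frac{\kappa}{\kappa-1}\log N,\\[1mm] b_0a-\log N,&\text{otherwise.}\end{cases} \tag{11}$$

### 4.3 A bound in terms of a Gaussian width

Counting constraints is wasteful when many of them are driven by nearly the same noise. Let $N\ge2$, and let $\xi$ be a centered Gaussian vector in $\mathbb R^N$ with positive definite covariance $C$. Put

$$\omega=\mathbb E\max_i\xi_i>0,\qquad q(x)=\max_{i\ne j}\frac{H_\sigma(h_i-h_j)(x)}{\mathbb E(\xi_i-\xi_j)^2}.$$

We replace (B1) and (B2) by one condition.

- **(B3)** There is a locally Lipschitz map $u_1:\mathbb R^n\times\Delta\to U$ such that, for all $x\in K_\mu$ and $\lambda\in\Delta$,
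$$\mathcal L_{u_1(x,\lambda)}h_\lambda(x)\ge v(x,\lambda):=\max\{bH_\sigma(h_\lambda)(x),\,q(x)\}.$$

The term $q$ takes the role of the small common gain. Scaling up $\xi$ decreases $q$ and increases $\omega$. For $s>0$, define

$$F(s,y)=\mathbb E\min_i\,(y_i+\sqrt s\,\xi_i).$$

**Theorem 2.** Assume (B3). Let $a=h(x_0)\in(0,\mu]$ and $\theta\in(0,1)$. Consider the controller

$$\begin{aligned}u_t&=u_1(X_t,\lambda_t),&\lambda_t&=\nabla_yF\big(s_t,h_1(X_t),\dots,h_N(X_t)\big),\\ \dot Q_t&=v(X_t,\lambda_t),\quad Q_0=0,\qquad& s_t&=\frac{\omega^2}{\theta^2}+2\Big(\frac a{1-\theta}-Q_t\Big)_+.\end{aligned} \tag{12}$$

Then

$$\mathbb P_{x_0}[\tau_0<\tau_\mu]\le2\exp\left\{-ba+b\omega\sqrt{\frac{2a}{1-\theta}+\frac{\omega^2}{\theta^2}}\right\}. \tag{13}$$

**Remark 2.** Let $\sigma$ be constant, let the $h_i$ be affine with $H_\sigma(h_i)\le\bar H$, and let $q_0>0$. Take $\xi_i=(L_\sigma h_i)G/\sqrt{2q_0}$, where $G$ is standard normal in $\mathbb R^d$, and add an arbitrarily small independent Gaussian vector. Then $q\le q_0$, and $\omega\le\sqrt{d\bar H/q_0}$ up to an arbitrarily small error. Whenever (B3) holds for this choice, (13) is uniform in the number of faces.

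### 4.4 Sharpness of the bounds

Both bounds lose a term of order $\sqrt a$ in the exponent. The next result shows that this loss cannot be avoided, even with memory.

**Theorem 3.** Let $N\ge2$ and $b>0$, let $\xi$ be as in Section 4.3, and put $\bar c=\max_iC_{ii}$. There is a system (3) with bounded coefficients, compact $U$ and affine $h_i$ that satisfies (B3) with $\mu=\infty$ and has the following property. For every $a>0$ there is an $x_0$ with $h(x_0)=a$ from which every admissible input gives

$$\mathbb P_{x_0}[\tau_0<\infty]\ge\frac{\bar\Phi\big(\sqrt{2ba+4}-\omega\sqrt b\big)}{1+4b\bar c\,(ba+2)}. \tag{14}$$

If $C$ is $(\kappa-1)/b$ times the identity, with $\kappa>1$, the system also satisfies (B1) and (B2) with $b_0=b/\kappa$, $r=\infty$, $\delta=0$ and locally Lipschitz $u_1,u_0$.

For a class of systems with constraints, define the *worst-case optimal risk* as

$$\sup\ \inf_u\ \mathbb P_{x_0}[\tau_0<\infty].$$

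The supremum is over the class and over all $x_0$ with $h(x_0)=a$, and the infimum is over admissible inputs. Let $R_N(a)$ be this quantity for the class satisfying (B1) and (B2) with $r=\mu=\infty$, $\delta=0$ and locally Lipschitz $u_1,u_0$. Let $R_\xi(a)$ be the one for the class satisfying (B3) with $\mu=\infty$.

Let $\gamma_N$ be the expected maximum of $N$ independent standard normal variables. It is positive for $N\ge2$, and $\gamma_N/\sqrt{2\log N}\to1$.

**Corollary 3.** Fix $b>b_0>0$.

(i) For every fixed $\xi$, as $a\to\infty$,
$$\log R_\xi(a)=-ba+b\omega\sqrt{2a}+O(a^{1/6}).$$

(ii) For every fixed $N\ge2$, as $a\to\infty$,
$$\gamma_N-o(1)\le\frac{\log R_N(a)+ba}{\sqrt{2(\kappa-1)ba}}\le\sqrt{2\log N}.$$

(iii) If $a=\alpha\log N$ with fixed $\alpha>1/b_0$, then $\log R_N(a)/J_N(a)\to-1$ as $N\to\infty$.

Thus both branches of (11) are asymptotically exact. Moreover, already for $N=2$, no bound of the form $(\text{polynomial in }a)\,e^{-ba}$ holds in either class.

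### 4.5 Necessity of the condition on convex combinations

We finally show that (B1) is also the right condition for an individual nonlinear system. Replace $\sigma$ in (3) by $\sqrt\varepsilon\,\sigma$. Let $P_\varepsilon(x_0;\ell,\ell')$ be the infimum, over admissible inputs, of the probability that $h(X_t)$ reaches $\ell$ before it exceeds $\ell'$.

**Theorem 4.** Let $\chi$ be bounded and $U$ compact. Suppose that, whenever $0<h(x)<\mu$, some $u\in U$ satisfies $L^D_uh_i(x)>0$ for all $i\in I_0(x)$. For $b>0$, the following are equivalent.

(a) Whenever $0<h(x)<\mu$ and $\lambda\in\Delta_0(x)$,
$$\max_{u\in U}L^D_uh_\lambda(x)\ge bH_\sigma(h_\lambda)(x).$$

(b) Whenever $0<\ell<h(x_0)<\ell'<\mu$,
$$\limsup_{\varepsilon\to0}\ \varepsilon\log P_\varepsilon(x_0;\ell,\ell')\le-b\,(h(x_0)-\ell).$$

Condition (a) is a viscosity inequality for an Isaacs equation of the kind that arises in [17]. We derive Theorem 4 directly from Theorem 1 and a change of measure.

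## 5 Examples

### 5.1 The motivating example revisited

In (5), the input $u_1=U_M\lambda$ gives

$$\mathcal L_{u_1}h_\lambda=U_M|\lambda|^2=bH_\sigma(h_\lambda),\qquad b=2U_M/c^2.$$

Hence (B1) holds with the gain of a single constraint. Equal sharing gives (B2) with $\kappa=N$, $r=\infty$ and $\delta=0$. The feedback (10) becomes

$$\phi^i(x)=U_M\left[\Big(1-\frac{Nk}b\Big)\frac{e^{-kx_i}}{\sum_je^{-kx_j}}+\frac kb\right].$$

Let $a=h(x_0)$ satisfy $ba\ge N^2\log N/(N-1)$, and take $k=k_a$. Then

$$e^{-ba}\le\mathbb P_{x_0}[\tau_0<\infty]\le\exp\Big\{-\big(\sqrt{ba}-\sqrt{(N-1)\log N}\big)^2\Big\}.$$

The lower bound holds for every input, because the initially lowest coordinate stays below $a+U_Mt+cW^i_t$. So this feedback has the optimal exponent as $a\to\infty$, which is $N$ times that of the common-gain design.

For $N=10$ and $ba=100$, the common-gain design has risk $1-(1-e^{-10})^{10}\approx4.5\times10^{-4}$ from $x_0=(a,\dots,a)$. With the same actuator, the feedback above has risk at most $1.3\times10^{-13}$.

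### 5.2 Confinement in a box

Keep the dynamics of (5), now with $n$ coordinates, and let $\chi=(-R,R)^n$. The $N=2n$ constraints are $R\pm x_i$. No input moves the state away from two opposite faces at once, so a finite $r$ is needed.

Fix $0<\mu<R$ and $r=(R-\mu)/2$. On $K_\mu$, every nearly active constraint has a value below $R$. Hence no two of them are opposite, and their gradients are orthonormal. The inputs

$$u_1=U_M\nabla h_\lambda,\qquad u_0=\frac{U_M}n\sum_{i\in I_r(x)}\nabla h_i$$

verify Definition 1 with $b=2U_M/c^2$, $\kappa=2n$, $\delta=U_M/(2n)$ and $\bar H=c^2/2$. Condition (6) reads $kr\ge\log(2+16n)$.

For all sufficiently large $b$, the value $k_\mu$ satisfies this condition and the first branch of (11) applies. Corollary 1 and (9) give a smooth feedback such that, for $h(x_0)\ge\mu$,

$$\mathbb P_{x_0}[\tau_0\le T]\le\frac{bU_MT}{\sinh J-J},\qquad J=\Big(\sqrt{b\mu}-\sqrt{(2n-1)\log2n}\Big)^2 .$$

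The certified operating time therefore grows like $\exp\{b\mu-O(\sqrt b)\}$. By comparison, the largest common gain at a corner of the box is $b/n$.

## 6 Concluding Remarks

We have extended the exponential risk bound of [1] to safe sets with corners. The leading exponent is governed by convex combinations of the constraints, each with its own input. The weaker joint condition enters only through a correction of order $\sqrt{h(x_0)}$, and this correction is unavoidable in the worst case.

Two questions remain open here. For fixed $N$, we locate the second-order constant of the class (B1)–(B2) only between $\gamma_N$ and $\sqrt{2\log N}$. Theorem 2 has the exact constant for its class, but it involves all constraints and a dynamic controller. A static version restricted to nearly active constraints would be useful for bounded safe sets.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

For $r=\infty$, take $w(y)=-k^{-1}\log\sum_ie^{-ky_i}$. Properties (a) and (b) are immediate, and differentiation gives equality in (c).

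Let $r<\infty$. We use a formula of optimized certainty equivalent type [22]. For real $\nu\ge1$, put $G(\nu)=\max_z\{z-\nu\eta\psi(z)\}$, and define

$$w(y)=\max_{t\in\mathbb R}\Big\{t-\frac\eta k\sum_i\psi\big(k(t-y_i)\big)\Big\}-\frac{G(1)}k .$$

Write $z_i=k(t-y_i)$. The maximizer $t(y)$ is the unique solution of $\eta\sum_i\psi'(z_i)=1$. Some $z_i$ is positive there, so $\sum_i\psi''(z_i)>0$, and $t$ is $C^1$ by the implicit function theorem. Hence $\lambda_i=\partial_iw=\eta\psi'(z_i)$ is $C^1$, and $\lambda\in\Delta$.

Since $\eta\psi'(kr)=1$ and $\lambda_j\le1$, every $z_j$ is at most $kr$. Thus $t\le\min_jy_j+r$, and $z_i<0$ for $i\notin I$. This proves (b).

Keeping only the summand of a smallest $y_i$ gives $w\le\min_iy_i$. For the lower bound, let $\zeta_\nu$ be the maximizer in $G(\nu)$. It satisfies $\nu\eta\psi'(\zeta_\nu)=1$, so $\zeta_\nu\le kr$. Insert $t=\min_iy_i+\zeta_{|I|}/k$. The summands outside $I$ vanish, and each of the others is at most $\psi(\zeta_{|I|})$. Therefore

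$$w(y)\ge\min_iy_i+\frac{G(|I|)-G(1)}k .$$

By (1), $G'(\nu)=-\eta\psi(\zeta_\nu)\ge-\eta\psi'(\zeta_\nu)=-1/\nu$. Integration proves (a).

Finally, put $p_i=\eta\psi''(z_i)$. Then $\partial_jt=p_j/\sum_ip_i$, and

$$-v^T\nabla^2w\,v=k\Big[\sum_ip_iv_i^2-\frac{(\sum_ip_iv_i)^2}{\sum_ip_i}\Big]=k\min_{z\in\mathbb R}\sum_ip_i(v_i-z)^2 .$$

We have $p_i=0$ outside $I$, and $p_i\le\lambda_i+\eta$ by (1). The choice $z=\lambda\cdot v$ proves (c). ∎

### A.2 Proof of Theorem 1

(i) Fix $x\in K_\mu$ and let $\lambda=\nabla w(h_1(x),\dots,h_N(x))\in\Delta_r(x)$. At $x$ we have $L_\sigma\tilde h=L_\sigma h_\lambda$, so $H_\sigma(\tilde h)=H_\sigma(h_\lambda)\le\bar H$.

Apply Lemma 1(c) to $v=(L_{\sigma_j}h_i)_i$ for each column $\sigma_j$ of $\sigma$. The chain rule gives

$$\mathcal L_u\tilde h\ge\mathcal L_uh_\lambda-k\sum_{i\in I_r(x)}(\lambda_i+\eta)H_\sigma(h_i-h_\lambda).$$

Moreover,

$$\sum_i\lambda_iH_\sigma(h_i-h_\lambda)=\sum_i\lambda_iH_\sigma(h_i)-H_\sigma(h_\lambda),$$

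and $H_\sigma(h_i-h_\lambda)\le4\bar H$ for $i\in I_r(x)$. Hence

$$\mathcal L_u\tilde h\ge\mathcal L_uh_\lambda-k\sum_i\lambda_iH_\sigma(h_i)+kH_\sigma(h_\lambda)-4k\eta N\bar H, \tag{15}$$

where the last term is absent if $r=\infty$.

Let $\theta=k/b_0$ and $u=(1-\theta)u_1+\theta u_0\in U$. By (B1) and (B2),

$$\mathcal L_uh_\lambda\ge(1-\theta)bH_\sigma(h_\lambda)+k\sum_i\lambda_iH_\sigma(h_i)+\theta\delta .$$

Insert this into (15) and use $(1-\theta)b+k=\beta$. We obtain

$$\mathcal L_u\tilde h\ge\beta H_\sigma(\tilde h)+\theta\,(\delta-4b_0\eta N\bar H).$$

For $r=\infty$ the last term is $\theta\delta$. For $r<\infty$, condition (6) gives $\cosh kr>e^{kr}/2\ge1+4Nb_0\bar H/\delta$, so the last term is positive. This proves (i).

(ii) Note that $\beta\ge b_0>0$. Let $M$ be the local martingale part of $\tilde h(X_t)$, stopped at $\tau_0\wedge\tau_\mu$. Up to that time, Itô's formula and (7) give

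$$h(X_t)\ge\tilde h(X_t)\ge\tilde h(x_0)+M_t+\tfrac\beta2\langle M\rangle_t .$$

The first inequality of (8) follows from (2), and the second from Lemma 1(a).

(iii) Let $V=\psi(\beta(\tilde\mu-\tilde h))$. Where $\tilde h\ge\tilde\mu$, we have $\mathcal L_uV=0$. A point of $\chi$ with $\tilde h<\tilde\mu$ lies in $K_\mu$ by Lemma 1(a). There, (7) and (1) give

$$\mathcal L_uV=-\beta\psi'\mathcal L_u\tilde h+\beta^2\psi''H_\sigma(\tilde h)\le\beta^2(\psi''-\psi')H_\sigma(\tilde h)\le\beta^2\bar H .$$

Since $V\ge0$ and $V(x_0)=0$, localization and Fatou's lemma yield $\mathbb EV(X_{T\wedge\tau_0})\le\beta^2\bar HT$. At time $\tau_0$ we have $\tilde h\le0$, hence $V\ge\psi(\beta\tilde\mu)$. This proves (9). ∎

### A.3 Proofs of Corollaries 1 and 2

The feedback (10) is the input used in A.2, and $\lambda(x)$ is $C^1$.

If $\delta>0$, each point of $K_\mu$ has an open neighborhood on which one constant input satisfies (7). These neighborhoods and $\mathbb R^n\setminus K_\mu$ form an open cover of $\mathbb R^n$. Assign any element of $U$ to the last set, and average the inputs with a subordinate smooth partition of unity. The average lies in $U$ by convexity. It satisfies (7) on $K_\mu$ because (7) is affine in $u$. This proves Corollary 1.

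By (8), the negative logarithm of the risk is at least

$$\beta\Big(a-\frac{\log N}k\Big)=ba+(\kappa-1)\log N-(\kappa-1)ak-\frac{b\log N}k .$$

Over $0<k\le b_0$, this is maximized at $k_a$, where it equals $J_N(a)$. This proves Corollary 2. ∎

### A.4 Proof of Theorem 2

We first collect the properties of $F$. It is a nondegenerate Gaussian convolution of a concave Lipschitz function. Hence it is smooth for $s>0$ and concave in $y$, and

$$\partial_sF=\tfrac12\operatorname{tr}[C\nabla_y^2F]\le0,\qquad F(s,0)=-\omega\sqrt s . \tag{16}$$

Let $i^*$ be the almost surely unique index minimizing $y_i+\sqrt s\,\xi_i$. Then $\partial_iF=\mathbb P[i^*=i]$, so $\nabla_yF\in\Delta$. Also $\partial_sF=\mathbb E\xi_{i^*}/(2\sqrt s)$. Using $\mathbb E\min_i\xi_i=-\omega$ and Jensen's inequality, we get

$$\partial_sF\ge-\frac\omega{2\sqrt s},\qquad \min_iy_i-\omega\sqrt s\le F(s,y)\le\min_iy_i . \tag{17}$$

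For $j\ne i$, the probability $\mathbb P[i^*=i]$ is nondecreasing in $y_j$. Thus $\partial_{ij}F\ge0$. The rows of $\nabla_y^2F$ sum to zero because $\sum_i\partial_iF=1$. Consequently, for every symmetric matrix $A$,

$$\operatorname{tr}[A\nabla_y^2F]=-\sum_{i<j}\partial_{ij}F\,(A_{ii}+A_{jj}-2A_{ij}).$$

This is the identity behind the Sudakov–Fernique inequality [23]. Take $A_{ij}=L_\sigma h_i(L_\sigma h_j)^T$. Then

$$A_{ii}+A_{jj}-2A_{ij}=2H_\sigma(h_i-h_j)\le2q\,(C_{ii}+C_{jj}-2C_{ij}).$$

Since $q\le v$ and $\partial_sF\le0$, it follows that

$$\tfrac12\operatorname{tr}[A\nabla_y^2F]\ge q\operatorname{tr}[C\nabla^2_yF]=2q\,\partial_sF\ge2v\,\partial_sF . \tag{18}$$

The closed loop is locally Lipschitz in $(X,Q)$, and $v$ is bounded when $x$ is bounded. By the standing assumption, it has a unique solution up to $\tau_0\wedge\tau_\mu$, where we stop it.

Put $Q^*=a/(1-\theta)$ and $V_t=F(s_t,h_1(X_t),\dots,h_N(X_t))$. By Itô's formula, (B3) and (18), the drift of $V$ is at least

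$$v+(2v+\dot s)\,\partial_sF .$$

While $Q_t<Q^*$, we have $\dot s=-2v$, so the drift is at least $v$. Afterwards $s=\omega^2/\theta^2$ is constant, and (17) shows that the drift is at least $(1-\theta)v$. With $M$ the local martingale part of $V$, we obtain

$$h(X_t)\ge V_t\ge V_0+M_t+\min\{Q_t,\ (1-\theta)Q_t+\theta Q^*\}.$$

Furthermore, $\frac b2\langle M\rangle_t=\int_0^tbH_\sigma(h_\lambda)\,dt'\le Q_t$. Therefore $\tau_0<\tau_\mu$ implies that, for some $t$,

$$M_t+\tfrac b2\langle M\rangle_t\le-V_0\qquad\text{or}\qquad M_t+\tfrac{(1-\theta)b}2\langle M\rangle_t\le-V_0-\theta Q^* .$$

By (2) and $V_0\le a$, the risk is at most

$$e^{-bV_0}+e^{-b\{(1-\theta)V_0+\theta a\}}\le2e^{-bV_0}.$$

Finally, $V_0\ge a-\omega\sqrt{s_0}$ by (17), which gives (13). ∎

### A.5 Proof of Theorem 3

*The system.* The state is $(Y,Z,S)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$, and $h_i=Y^i$. Put

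$$s_*=(b\omega)^{-2},\qquad\pi=\nabla_yF(S_++s_*,Z)\in\Delta,\qquad U=[-b^2\bar c,\ b^2\bar c]^N .$$

Let $(W^0,W')$ be a standard Wiener process in $\mathbb R\times\mathbb R^N$, and let

$$\begin{aligned}dS&=-b\,dt,\qquad dZ=(bC)^{1/2}dW',\\ dY^i&=\Big(\frac b2+u^i-\pi\cdot u\Big)dt+dW^0+dZ^i-\pi\cdot dZ .\end{aligned}$$

The coefficients are bounded and locally Lipschitz.

*The barrier conditions.* We have

$$\mathcal L_uh_\lambda=\frac b2+(\lambda-\pi)\cdot u,\qquad H_\sigma(h_\lambda)=\frac12+\frac b2(\lambda-\pi)^TC(\lambda-\pi),\qquad q=\frac b2 .$$

The input $u_1=\frac{b^2}2C(\lambda-\pi)$ lies in $U$, since $|C_{ij}|\le\bar c$ and $\sum_j|\lambda_j-\pi_j|\le2$. It gives $\mathcal L_{u_1}h_\lambda=bH_\sigma(h_\lambda)\ge q$. This proves (B3) and (B1).

Suppose that $C$ is $(\kappa-1)/b$ times the identity. Then $u_0=-b_0(\kappa-1)\pi$ lies in $U$, and

$$\mathcal L_{u_0}h_i-b_0H_\sigma(h_i)=\tfrac12b_0(\kappa-1)|\pi|^2\ge0 .$$

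This proves (B2).

*A pathwise estimate.* Let $T=2(ba+2)/b^2$. Start from $Y^i_0=a$, $Z_0=0$, $S_0=bT$, and fix any admissible input.

Both $F$ and $\nabla_yF$ solve the heat equation in (16). Hence, on $[0,T]$, the process $\pi_t$ is a bounded martingale driven by $W'$, and

$$\int_0^T\pi\cdot dZ=F(s_*,Z_T)-F(bT+s_*,0).$$

Concavity gives $F(s_*,0)\le F(s_*,Z_T)-\pi_T\cdot Z_T$. Therefore

$$\pi_T\cdot Z_T-\int_0^T\pi\cdot dZ\le F(bT+s_*,0)-F(s_*,0)\le\frac1b-\omega\sqrt{bT}.$$

Put $A^i_t=\int_0^t(u^i-\pi\cdot u)\,dt'$ and $D_t=\pi_t\cdot A_t$. Then

$$\min_iY^i_T\le\pi_T\cdot Y_T\le a+\frac{bT}2+\frac1b-\omega\sqrt{bT}+W^0_T+D_T . \tag{19}$$

*The effect of the input.* Since $\pi_t\cdot\dot A_t=0$, we have $dD=A\cdot d\pi$. Thus $D$ is a bounded martingale driven by $W'$, with $D_0=0$ and

$$D_T\ge-B,\qquad B:=2b^2\bar c\,T=4\bar c\,(ba+2).$$

Let $\Gamma=\{W^0_T\le-bT+\omega\sqrt{bT}\}$, so that

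$$\mathbb P[\Gamma]=\bar\Phi\big(\sqrt{2ba+4}-\omega\sqrt b\big).$$

The indicator $1_\Gamma$ is a constant plus a square-integrable stochastic integral with respect to $W^0$. That integral is orthogonal to $D_T$, so $\mathbb E[D_T\mid\Gamma]=0$. Markov's inequality for $D_T+B\ge0$ now gives

$$\mathbb P\Big[D_T\le\frac1b\ \Big|\ \Gamma\Big]\ge1-\frac B{B+1/b}=\frac1{1+bB}.$$

Because $a+2/b=bT/2$, the right side of (19) is nonpositive on $\Gamma\cap\{D_T\le1/b\}$. Hence $\tau_0\le T$ on this event, which proves (14). ∎

### A.6 Proof of Corollary 3

We use $\log\bar\Phi(z)=-z^2/2-O(\log z)$ as $z\to\infty$.

(i) By (14),

$$\log R_\xi(a)\ge-ba+b\omega\sqrt{2a}-O(\log a).$$

For $a>\omega^2$, take $\theta=(\omega^2/a)^{1/3}$ in (13). The square root is then $\sqrt{2a+O(a^{2/3})}=\sqrt{2a}+O(a^{1/6})$, which gives the upper bound.

(ii) The upper bound follows from Corollaries 1 and 2. For the lower bound, use the last assertion of Theorem 3. There $\omega\sqrt b=\gamma_N\sqrt{\kappa-1}$ and $b\bar c=\kappa-1$, so

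$$R_N(a)\ge\frac{\bar\Phi\big(\sqrt{2ba+4}-\gamma_N\sqrt{\kappa-1}\big)}{1+4(\kappa-1)(ba+2)}. \tag{20}$$

Taking logarithms proves the claim.

(iii) Again $R_N\le e^{-J_N}$. Put $x=\alpha b_0>1$. By (20),

$$\limsup_{N\to\infty}\frac{-\log R_N(a)}{\log N}\le\big(\sqrt{\k\!\!\!\!\phantom{\kappa}\kappa x}-\sqrt{\kappa-1}\big)^2 .$$

If $x\ge\kappa/(\kappa-1)$, the right side equals $J_N(a)/\log N$.

Otherwise, put $\kappa'=x/(x-1)>\kappa$. A system satisfying (B1) with gain $\kappa'b_0$ also satisfies it with gain $b$. We may therefore replace $\kappa$ by $\kappa'$ on the right side. This gives $x-1$, which again equals $J_N(a)/\log N$. ∎

### A.7 Proof of Theorem 4

Let $p(x,\lambda)=\max_{u\in U}L^D_uh_\lambda(x)$. This function is continuous. By the inward-pointing assumption, it is positive when $0<h(x)<\mu$ and $\lambda\in\Delta_0(x)$.

Write $\mathcal L^\varepsilon_u$ for the generator with noise $\sqrt\varepsilon\,\sigma$. Then $\mathcal L^\varepsilon_uh_\lambda=L^D_uh_\lambda+O(\varepsilon)$ uniformly on $\chi$, and $H_{\sqrt\varepsilon\sigma}=\varepsilon H_\sigma$.

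*(a) implies (b).* Fix $b'\in(0,b)$ and let $K=\{\ell\le h\le\ell'\}$. The compact sets

$$\mathcal K_r=\{(x,\lambda):x\in K,\ \lambda\in\Delta_r(x)\}$$

decrease to $\mathcal K_0$ as $r\downarrow0$. On $\mathcal K_0$ we have $p>b'H_\sigma(h_\lambda)$. Hence there are $r,c_0>0$ such that

$$p\ge b'H_\sigma(h_\lambda)+3c_0\quad\text{on }\mathcal K_r .$$

By the minimax theorem, each $x\in K$ admits $u_0\in U$ with $L^D_{u_0}h_i\ge3c_0$ for all $i\in I_r(x)$.

Let $H_1>0$ bound all $H_\sigma(h_i)$ on $K$, and put $b_0'=\min(b',c_0/H_1)$. For small $\varepsilon$, the functions $h_i-\ell$ satisfy Definition 1 on $K$ with gains $b'/\varepsilon$ and $b_0'/\varepsilon$, with $\delta=c_0$ and $\bar H=\varepsilon H_1$.

Both $\kappa$ and the logarithm in (6) are independent of $\varepsilon$. Thus $k=\varepsilon^{-1/2}$ is allowed for small $\varepsilon$. Theorem 1 and Corollary 1 give

$$\log P_\varepsilon(x_0;\ell,\ell')\le-\frac{b'(h(x_0)-\ell)}\varepsilon+O(\varepsilon^{-1/2}).$$

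Let $\varepsilon\to0$ and then $b'\uparrow b$.

*(b) implies (a).* Suppose that $0<p(x_0,\lambda)<bH_\sigma(h_\lambda)(x_0)$, where $0<h(x_0)<\mu$ and $\lambda\in\Delta_0(x_0)$. Note that $h\le h_\lambda$ everywhere, with equality at $x_0$.

Fix $\ell'\in(h(x_0),\mu)$. There are $b'\in(0,b)$, $c_0>0$ and a closed ball $O$ centered at $x_0$ on which

$$0<h<\ell',\qquad H_\sigma(h_\lambda)\ge c_0,\qquad\mathcal L^\varepsilon_uh_\lambda\le b'H_\sigma(h_\lambda)$$

for all $u\in U$ and all small $\varepsilon$.

For a small $\rho>0$, put $\ell=h(x_0)-\rho>0$ and $T=2\rho/(b'c_0)$. Fix an admissible input. Let $\vartheta$ be the minimum of $T$, the hitting time of $\partial O$, and the first time at which $h_\lambda(X_t)=\ell$.

Put $v_t=(L_\sigma h_\lambda)^T(X_t)1_{\{t<\vartheta\}}$, which is bounded. By Girsanov's theorem, $\hat W_t=W_t+b'\varepsilon^{-1/2}\int_0^tv\,dt'$ is a Wiener process under an equivalent measure $\mathbb Q$, and

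$$\frac{d\mathbb P}{d\mathbb Q}=e^{b'\Xi/\varepsilon},\qquad\Xi=\sqrt\varepsilon\int_0^\vartheta v\cdot d\hat W-b'\int_0^\vartheta H_\sigma(h_\lambda)\,dt .$$

Itô's formula gives

$$h_\lambda(X_\vartheta)-h(x_0)\le\Xi. \tag{21}$$

Under $\mathbb Q$, the drift of $X$ before $\vartheta$ is $f+gu-b'\sigma v$. It is bounded independently of $\varepsilon$, $\rho$ and the input. Fix $\rho$ so small that this drift moves the state by less than half the radius of $O$ in time $T$.

By Doob's inequality, for all small $\varepsilon$, uniformly in the input, the following two statements hold together with $\mathbb Q$-probability at least $1/2$:

- the martingale part of $X$ stays below half the radius of $O$ up to $\vartheta$;
- $\sqrt\varepsilon\,\big|\int_0^\vartheta v\cdot d\hat W\big|<\rho$.

On this event the state does not reach $\partial O$. Nor can $\vartheta=T$, because (21) would give $h_\lambda(X_\vartheta)<\ell$. Hence $h_\lambda(X_\vartheta)=\ell$. So $h$ has reached $\ell$ before exceeding $\ell'$, and $\Xi\ge-\rho$ by (21). It follows that

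$$P_\varepsilon(x_0;\ell,\ell')\ge\tfrac12e^{-b'\rho/\varepsilon}.$$

Since $b'<b$, this contradicts (b). ∎
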